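# Compiling Non-Self-Overlapping Durative Actions Away with Linear Plan Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal numeric planning without self-overlap has recently been compiled into discrete PDDL+ with plans at most twice as long. That count leaves out the time steps, whose number depends on a time quantum that cannot be computed in advance. We ask whether a constant factor is possible when every step is counted, and show that it is. Non-self-overlapping durative actions with constant rational duration bounds can be compiled away in polynomial time, with exactly one step per snap action. The compilation adds only Boolean fluents, unconditional effects, and Boolean formulas in the preconditions and the goal.

When the added conditions must be conjunctions of literals, we obtain a factor $O(\lceil w/\log N\rceil)$ for domains of size $N$ with $w$-bit integer bounds. In particular, non-self-overlapping temporal STRIPS with polynomially bounded integer duration bounds compiles into plain STRIPS with linear plan growth. For $w\ge\log N$, the factor is optimal among polynomial compilations into STRIPS that receive the bounds, action by action, through the initial state.

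## Introduction

In classical and numeric planning, a plan is a sequence of instantaneous actions. In temporal planning, as expressed in PDDL 2.1 (Fox and Long 2003), actions occupy intervals of a dense timeline, and some problems can only be solved by overlapping them (Cushing et al. 2007). Compilations measure how much such a feature adds to a language. The usual test is whether the feature can be removed with polynomial growth of the problem and linear growth of the plans (Nebel 2000).

Several translations of durative actions are known. Rintanen (2007) reduces a fragment over integer time to classical planning, advancing time one unit at a time. Gigante et al. (2022) place propositional dense-time planning without self-overlap in PSPACE, which gives a reduction with no linear bound on plan length. Jiménez, Jonsson and Palacios (2015) give a pure compilation for single hard envelopes, and modify the planner to handle more general concurrency. Encodings into timed automata (Heinz et al. 2019; Wang and Abdulaziz 2025) keep time in the target language.

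Closest to our work, Micheli, Scala and Valentini (2026) compile temporal numeric planning without self-overlap into a discrete version of PDDL+ (Fox and Long 2006), at most doubling the number of actions in a plan. Their target has processes, events and a time quantum $\delta$, and waiting does not count towards plan length. A planner that searches step by step must still go through the time steps. As we explain below, a plan of two actions may need exponentially many of them, and no algorithm can choose a sufficient $\delta$.

We therefore ask whether the constant factor depends on time being free. Throughout, duration bounds are constants and actions do not overlap with themselves. Let $N$ be the size of the domain and $w$ the bit width of the bounds once they are scaled to integers. We prove the following.

1. Durative actions can be removed in polynomial time with **one step per snap action**, so plan length is again at most doubled. The target needs no processes, events, quantum, conditional effects or new numeric fluents. It uses Boolean formulas in its preconditions and goal.
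2. With only conjunctions of literals to handle durations, plans grow by a factor $O(\lceil w/\log N\rceil)$. Temporal STRIPS compiles into STRIPS with the same factor, which is constant when $w=O(\log N)$.
3. For $w\ge\log N$, this factor is optimal among polynomial compilations into STRIPS in which the bounds are supplied, action by action, in the initial state.

Neither conditional effects nor Boolean preconditions can be compiled into STRIPS with linear plan growth (Nebel 2000). By the second result, durative actions with small integer bounds are cheaper than both, even with dense time and required concurrency.

We build on the region equivalence of Alur and Dill (1994), and on the idea of keeping clocks on a fixed grid by readjusting them (Göllü, Puri and Varaiya 1994). A direct simulation of either updates every running clock whenever time passes, which is too expensive here. We instead cut the plan into blocks and readjust once per block. For the first result we also describe the schedule of a block with $O(\log N)$ bits per step, although each of its timestamps may need more than $w$ bits.

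## Background

We use the formalism of Micheli, Scala and Valentini (2026).

**Definition 1.** A *temporal problem* is a tuple $\Pi=(F,X,I,A^i,A^d,G)$, where:

- $F$ and $X$ are finite sets of Boolean and rational fluents, $I$ is the initial state, and $G$ is a goal formula.
- Each instantaneous action in $A^i$ has a precondition formula and unconditional effects, at most one per fluent. An effect sets a Boolean fluent to a constant, or assigns or increments a numeric fluent by an expression.
- Each durative action $a\in A^d$ has instantaneous endpoints $a_\vdash$ and $a_\dashv$, an invariant formula $\gamma_a$, and rational bounds $0<l_a\le u_a$.

The *snap actions* $S$ are the members of $A^i$ and the endpoints. Two snap actions *interfere* if one writes a fluent that the other reads, or if both write a fluent and at least one does so by assignment.

Let $n=|A^d|\ge1$. Multiplying time by a common denominator, we assume that all bounds are integers below $2^w$. We write $N\ge2$ for the size of the fluents and actions, with every bound written on $w$ bits. Logarithms are binary.

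**Definition 2.** A *temporal plan* $\pi$ is a finite set of triples $(t,a,d)$ with rational $t\ge0$ and $d$, where $d=0$ for $a\in A^i$ and $l_a\le d\le u_a$ for $a\in A^d$. Its snap actions, grouped by time, form the *happenings* $H_0,\dots,H_{m-1}$ in increasing order of time. The plan is *valid* if there are states $s_0,\dots,s_m$ such that:

1. $s_0=I$ and $s_m\models G$;
2. $s_j$ satisfies the preconditions of all members of $H_j$;
3. $s_{j+1}$ results from applying all their effects to $s_j$;
4. if an instance of $a$ starts in $H_j$ and ends in $H_k$, then $s_i\models\gamma_a$ for $j<i\le k$;
5. no two members of a happening interfere;
6. distinct instances of the same action occupy disjoint closed intervals.

We write $\|\pi\|\le 2|\pi|$ for the number of occurrences of snap actions in $\pi$.

An *instantaneous problem* has no durative actions, and its plans are ordinary action sequences. A problem of either kind is *STRIPS* if $X=\emptyset$ and all preconditions, invariants and the goal are conjunctions of literals.

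In PDDL, durations are often instance data, given in the initial state. The next definition describes compilations that keep them there.

**Definition 3.** A compilation is *parametric* if, on problems that differ only in the values of their $w$-bit bounds, it produces the same fluents, actions and goal, and the initial value of each fluent depends on the bounds of at most one durative action.

**The cost of a time quantum.** Call a plan *$\delta$-aligned* if all its happenings are at multiples of $\delta$. The plans obtained through discrete PDDL+ by Micheli, Scala and Valentini are of this kind. An aligned plan that uses an action of duration $1$ and one of duration $2^w-1$ spans at least $2^w-1$ time steps. It is known that a fixed quantum can lose behaviours of a timed system (Asarin, Maler and Pnueli 1998; Abdulla, Krčál and Yi 2010). With numeric fluents, one cannot even compute a quantum that keeps some plan.

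**Proposition 1.** No computable function assigns to each temporal problem a rational $\delta>0$ such that every solvable problem has a valid $\delta$-aligned plan.

*Proof.* Take an instantaneous numeric problem. Add an action of duration $1$ that can start only once, and that sets a fresh fluent at its start and clears it at its end. Make every original action require this fluent and assign a second fresh fluent. Solvability is unchanged, and the original actions must now occur at distinct times inside an open unit interval. A $\delta$-aligned plan contains fewer than $1/\delta$ of them. Computing $\delta$ would thus decide numeric plan existence by enumeration, but that problem is undecidable (Helmert 2002). ∎

## Compile Temporal Planning into Instantaneous Planning

Our compilations have two components. The *skeleton* executes snap actions and ignores durations. The *monitor* follows the same sequence and checks that it can be scheduled.

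### The skeleton

Each $b\in S$ gives two *letters*: $b^>$ opens a new happening, and $b^=$ joins the current one. Two snap actions *conflict* if they are equal, interfere, or are the two endpoints of one action.

The skeleton is an instantaneous problem whose actions are the letters. It extends the fluents of $\Pi$ with $r_a$ for $a\in A^d$ and $\mathit{seen}_b$ for $b\in S$, all initially false. Its goal is $G\wedge\bigwedge_a\neg r_a$. Both letters of $b$ have the precondition and effects of $b$, with these additions:

- A start of $a$ requires $\neg r_a$ and sets $r_a$. An end of $a$ requires $r_a$ and clears it.
- $b^>$ requires $\Gamma=\bigwedge_a(r_a\to\gamma_a)$, sets $\mathit{seen}_b$, and clears every other $\mathit{seen}_c$.
- $b^=$ requires $\neg\mathit{seen}_c$ for every $c$ that conflicts with $b$, and sets $\mathit{seen}_b$.

Invariants are tested only between happenings. This matters when the start of each of two actions establishes the invariant of the other, so that they must start together. The invariant events of Micheli, Scala and Valentini (2026), as printed, fire between the two starts and reject such a plan. We do not use their correctness theorems.

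Every plan of the skeleton is *balanced*: the starts and ends of each durative action alternate, beginning with a start and finishing with an end.

**Definition 4.** A *schedule* of a balanced word $\sigma_1\dots\sigma_L$ is a sequence of rationals $0=t_0,t_1,\dots,t_L$ such that:

- $t_i>t_{i-1}$ or $t_i=t_{i-1}$, according to the mark of $\sigma_i$;
- $l_a\le t_j-t_i\le u_a$ whenever $\sigma_i$ starts $a$ and $\sigma_j$ is the next end of $a$.

**Definition 5.** A *monitor* is an instantaneous problem over fresh Boolean fluents, each of whose actions is either labelled by a letter or *silent*. It *accepts* $\sigma$ if the labels along one of its plans spell $\sigma$.

The *product* of the skeleton and a monitor combines their fluents, initial states and goals. Each labelled action also receives the precondition and effects of its letter, and silent actions are unchanged. The words spelled by plans of the product are exactly the plans of the skeleton that the monitor accepts.

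**Intuition on the monitors.** Since the bounds are integers, only the integer parts of timestamps and the order of their fractional parts matter. A block of $B\ge n+1$ letters involves at most $2B$ timestamps, including those it inherits. Its fractional parts can therefore be taken to be multiples of $1/K$, where $K=2B$. Between blocks we spread out the inherited fractional parts again, to make room for the next block. The planner chooses where to leave room.

### A monitor with conjunctive conditions

Let $B=n+1$, $K=2B$, $\lambda=\lceil\log N\rceil$, $D=\lceil w/\lambda\rceil$ and $U=2^{\lambda D}\ge2^w$. A nonnegative multiple of $1/K$ is uniquely written as
$$eU+h+f/K,\qquad 0\le h<U,\quad 0\le f<K,$$
with integers $e,h,f$. We call $e$ its *epoch*.

The monitor has one register for each $v\in\{\mathit{now}\}\cup A^d$. It consists of $e_v\in\{0,1,\mathit{idle}\}$, which holds the parity of the epoch, the $D$ digits of $h_v$ in base $2^\lambda$, and $f_v$. Initially $\mathit{now}$ holds time $0$ and the other registers are idle. The digits of the bounds are kept in read-only variables.

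Each variable has polynomially many values, and we represent it by one Boolean fluent per value. A *step* reads and writes a constant number of variables, possibly nondeterministically. It may also compare any number of other variables with constants, or set them to constants. Listing the possible old and new values of the former variables turns a step into polynomially many STRIPS actions. A program counter chains steps into the following routines.

**Advance.** Choose one of two options.

- Stay in the epoch and replace $(h_{\mathit{now}},f_{\mathit{now}})$ by a lexicographically larger pair. This is done from the most significant digit down, with a flag recording whether a strict increase has occurred.
- Require $e_a\ne1-e_{\mathit{now}}$ for all $a\in A^d$. Then flip $e_{\mathit{now}}$ and overwrite $(h_{\mathit{now}},f_{\mathit{now}})$ arbitrarily.

**Start($a$).** Require that register $a$ is idle, and copy $\mathit{now}$ into it.

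**End($a$).** Require that register $a$ is not idle. With $[\cdot]$ denoting a truth value in $\{0,1\}$, put $\Delta=[e_a\ne e_{\mathit{now}}]\,U+h_{\mathit{now}}-h_a$ and check
$$\Delta-[f_{\mathit{now}}<f_a]\ge l_a,\qquad \Delta+[f_{\mathit{now}}>f_a]\le u_a. \tag{1}$$
Each check is one pass over the digits with a bounded carry. Then make register $a$ idle.

**Respace.** Mark all registers as pending and set two auxiliary variables $(p,p')$ to $(-1,-1)$. Visit the pending registers in any order, unmarking one per step. When a visited register $v$ is not idle, choose $f'\in\{0,\dots,K-1\}$ with
$$(f_v>p\text{ and }f'>p')\quad\text{or}\quad(f_v=p\text{ and }f'=p'),$$
and simultaneously set $(p,p'):=(f_v,f')$ and $f_v:=f'$. Finish when nothing is pending.

To process a letter, the monitor runs Advance if the mark is $>$. It then runs Start or End if the letter is an endpoint, and finally takes one step labelled by the letter. All other steps are silent. Respace may be run between letters, and the goal is that no letter or routine is in progress. A letter costs $O(D)$ steps and Respace costs $O(n)$.

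We call the product with this monitor $\Pi^{\mathrm{conj}}$.

### Invariants in STRIPS

If $\Pi$ is STRIPS, the only non-conjunctive condition in $\Pi^{\mathrm{conj}}$ is $\Gamma$. We remove it by protecting invariants from harmful effects, much as Heinz et al. (2019) and Wang and Abdulaziz (2025) do. Add to the skeleton the initially false fluents $\mathit{ex}_a$ (exposed), $\mathit{pr}_a$ (protected) and $\mathit{ck}$, and make these changes:

- A start of $a$ sets $\mathit{ex}_a$. An end of $a$ requires and clears $\mathit{ex}_a$.
- A silent action *protect*$_a$ requires $\mathit{ex}_a\wedge\gamma_a$, clears $\mathit{ex}_a$ and sets $\mathit{pr}_a$.
- A silent action *release*$_a$ requires $\mathit{pr}_a$, clears it and sets $\mathit{ex}_a$.
- A silent action *check* requires $\bigwedge_a\neg\mathit{ex}_a$ and sets $\mathit{ck}$.
- Letters marked $>$ require $\mathit{ck}$ in place of $\Gamma$, and every letter clears $\mathit{ck}$.
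- A letter requires $\neg\mathit{pr}_a$ whenever one of its effects contradicts a literal of $\gamma_a$.

The product of this skeleton with the conjunctive monitor, keeping the silent actions of both, is a STRIPS problem $\Pi^{\mathrm{strips}}$.

### A monitor with no silent actions

The second monitor records a certificate for each block while the block is executed, and then tests it with one formula. Let $B$ be the least power of two with $B\ge2n(w+\log B+2)$, and let $K=2B$.

An *age vector* lists some durative actions and gives each an integer in $[0,K2^w)$, its age in units of $1/K$. It takes $n(w+\log B+2)$ bits, so two age vectors fit in $B$ bits. The all-zero string encodes the empty list.

A block has an *entry* age vector $x$ and an *exit* age vector $y$. Its *names* are
$$0,\quad 1,\quad Kl_a,\quad Ku_a,\quad x(a),\quad y(a)\qquad(a\in A^d),$$
where unlisted ages evaluate to $0$. A *term* is an ordered pair of names, and evaluates to their difference.

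The monitor stores the bounds in read-only bits. It also has a cyclic memory of $2B$ cells, initially zero and divided into two halves. A cell holds, in binary:

- a letter;
- one data bit;
- two terms;
- an index in $\{0,\dots,2B\}$.

A variable $\mathit{pos}\in\{0,\dots,2B\}$, initially $0$, gives the last cell written. For every value $p$ and every possible cell content there is one action, labelled by the letter in that content. It requires $\mathit{pos}=p$, writes the content into cell $(p\bmod 2B)+1$, and updates $\mathit{pos}$. Consecutive blocks of $B$ letters thus occupy alternate halves.

The data bits of a block that is not the last encode its exit vector $y$ and the entry vector $x'$ of the next block. A block therefore finds its own entry vector $x$ in the other half, and for the first block $x$ is empty. For the last block, $y$ is taken to be empty.

Consider a block with $\ell\le B$ cells. Let $c_1,\dots,c_{2\ell}$ be the values of its terms and $p_1,\dots,p_\ell$ its indices. Define
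$$z_0=0,\qquad z_i=c_1+\dots+c_{\min(p_i,2\ell)}.$$
Let $\mathrm{st}(a,i)$ be $z_j$ for the last $j\le i$ at which the block starts $a$, and $z_0-x(a)$ if there is no such $j$. The conditions on the block are:

- **(T1)** $z_i\ge z_{i-1}+1$ or $z_i=z_{i-1}$, according to the mark of letter $i$.
- **(T2)** If letter $i$ ends $a$, then $Kl_a\le z_i-\mathrm{st}(a,i)\le Ku_a$.
- **(T3)** $y$ lists exactly the actions whose last endpoint in the block is a start, together with those listed in $x$ that have no endpoint in the block. For each of them, $y(a)=z_\ell-\mathrm{st}(a,\ell)$.
- **(T4)** $y$ and $x'$ list the same actions. With $y(\mathit{now})=x'(\mathit{now})=0$, all $v,v'$ among these actions and $\mathit{now}$ satisfy
$$\left\lfloor\frac{y(v)-y(v')}{K}\right\rfloor=\left\lfloor\frac{x'(v)-x'(v')}{K}\right\rfloor.$$

Actions with $p\in\{B,2B\}$ begin a new block, and require (T1)–(T4) for the half just completed. The goal requires either $\mathit{pos}=0$, or (T1) and (T2) for the current half up to cell $\mathit{pos}$. Whenever a block is tested, the other half has not been written since that block began.

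We call the product of the original skeleton with this monitor $\Pi^{\mathrm{form}}$.

## Theoretical Properties

We first relate temporal plans to schedules, and show that respacing neither creates nor loses schedules. We then prove soundness, completeness and the size bounds, and close with the lower bound.

**Lemma 1.** A plan of the skeleton together with a schedule defines a valid temporal plan with the same snap actions at the scheduled times. Every valid temporal plan arises in this way.

*Proof.* Cut the word into maximal groups of letters with equal time. Only the first letter of a group can be marked $>$, and it is so marked in every group except possibly the first.

The $\mathit{seen}$ preconditions say exactly that the members of a group are pairwise free of conflict. In that case no member changes a fluent that another reads, and their effects commute. Executing the group in sequence then evaluates the same preconditions, and reaches the same state, as executing it as a happening. This gives conditions 1, 2, 3 and 5.

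Just before a group, $r_a$ holds exactly when an instance of $a$ started in an earlier group and ends in this one or later. Nothing runs before the first group. Hence the tests of $\Gamma$ amount to condition 4. Condition 6 follows from balance, because no group contains a repeated snap action or both endpoints of an action. The schedule enforces the duration bounds.

Conversely, list the happenings of a valid plan in order, each in any internal order. Mark a letter $>$ exactly when its time exceeds the previous time, starting from $t_0=0$. Conditions 5 and 6 and the positivity of durations make the word balanced and its groups free of conflict. By the equivalences above it is a plan of the skeleton, and the original times are a schedule. ∎

A *configuration* is a map $\tau:\{\mathit{now}\}\cup R\to\mathbb Q$, where $R\subseteq A^d$ is the set of running actions. It gives the current time and their start times. A letter labels a *transition* $\tau\to\tau'$ when:

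- $\tau'(\mathit{now})$ is greater than or equal to $\tau(\mathit{now})$, according to whether the mark is $>$ or $=$;
- a start of $a\notin R$ adds the entry $\tau'(a)=\tau'(\mathit{now})$;
- an end of $a\in R$ requires $l_a\le\tau'(\mathit{now})-\tau(a)\le u_a$ and removes $a$;
- all other entries are unchanged.

A balanced word has a schedule if and only if it labels a path of transitions from a configuration with $R=\emptyset$, since such a path can be translated to begin at time $0$.

For rational-valued maps on the same finite nonempty set, write $\tau\approx\tau'$ if
$$\lfloor\tau(v)-\tau(v')\rfloor=\lfloor\tau'(v)-\tau'(v')\rfloor\quad\text{for all }v,v'.$$
This is a form of region equivalence. A *loose run* begins with $R=\emptyset$ and consists of transitions and unlabelled *jumps* between equivalent configurations.

A *warp* is an increasing bijection $\varphi:\mathbb Q\to\mathbb Q$ with $\varphi(t+1)=\varphi(t)+1$. These are the automorphisms of time used by Bojańczyk and Lasota (2012). The next lemma collects standard facts about them.

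**Lemma 2.**

(a) Applying a warp to all times in a path of transitions gives a path with the same labels.

(b) If $\tau\approx\tau'$, then $\tau'=\varphi\circ\tau$ for some warp $\varphi$.

(c) If $\tau$ and $\tau'$ have the same integer parts, and their fractional parts are ordered in the same way, ties included, then $\tau\approx\tau'$.

*Proof.* (a) Every condition on a transition compares some $t$ with some $t'+c$ for an integer $c$, and $\varphi(t'+c)=\varphi(t')+c$.

(b) For integers $c,c'$, we have $\tau(v)+c\ge\tau(v')+c'$ if and only if $\lfloor\tau(v)-\tau(v')\rfloor\ge c'-c$, and likewise for $\tau'$. So $\tau(v)+c\mapsto\tau'(v)+c$ is a well-defined increasing bijection between two discrete periodic sets. Extend it linearly between consecutive points.

(c) The number $\lfloor t-t'\rfloor$ equals $\lfloor t\rfloor-\lfloor t'\rfloor$, reduced by one exactly when $t$ has a smaller fractional part than $t'$. ∎

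**Lemma 3.** A balanced word that labels a loose run has a schedule.

*Proof.* Let the first jump lead from $\tau$ to $\tau'$. By Lemma 2(b), some warp sends $\tau$ to $\tau'$. Apply it to the whole run before the jump. By Lemma 2(a), this gives a loose run with the same labels and one jump fewer. Repeat until no jump is left. ∎

**Lemma 4.** Let $B\ge n+1$ and $K=2B$. Cut a balanced word that has a schedule into blocks of $B$ letters, the last possibly shorter. Then the word labels a loose run with the following properties.

(i) It begins at time $0$, and all its times are nonnegative multiples of $1/K$.

(ii) It has one jump between consecutive blocks and no others. Each jump preserves the integer parts and the order of the fractional parts.

(iii) Each transition $\tau\to\tau'$ satisfies $\lfloor\tau'(\mathit{now})\rfloor\le\lfloor\tau(\mathit{now})\rfloor+2^w$. For every $a$ running in $\tau$, it also satisfies $\tau(a)\le\tau(\mathit{now})\le\tau'(\mathit{now})\le\tau(a)+u_a$.

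*Proof.* If a schedule has $t_i-t_{i-1}>2^w$, no action runs across this gap. We may then shift $t_i,\dots,t_L$ earlier so that the gap becomes $1$. Once all such gaps are removed, the path of the schedule satisfies (iii), because every running action ends within its upper bound.

For block $k$, let $T_k$ consist of the values of the configuration at its entry and the times of its letters. Then $|T_k|\le n+1+B\le K$. Let $\rho_k(t)$ be the rank, counted from $0$, of the fractional part of $t$ among the distinct fractional parts in $T_k$. By Lemma 2(c) and (b), there is a warp with
$$\varphi_k(t)=\lfloor t\rfloor+\rho_k(t)/K\qquad(t\in T_k).$$

Apply $\varphi_k$ to the part of the path that belongs to block $k$. This preserves transitions and (iii), and gives (i). A configuration $\tau$ on the boundary of two blocks now has two images, $\varphi_k\circ\tau$ and $\varphi_{k+1}\circ\tau$. Both have the integer parts and the fractional order of $\tau$, so we join them by a jump as in (ii). ∎

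The next lemma makes certificates short. It combines the shortest-path solution of difference constraints (Dechter, Meiri and Pearl 1991) with the Euler tour technique (Tarjan and Vishkin 1985).

**Lemma 5.** Let $C$ be a set of integers that contains $0$ and is closed under negation. Consider a satisfiable system of constraints $z_j-z_i\le c$, with $c\in C$, over variables $z_0,\dots,z_\ell$. There are $c_1,\dots,c_{2\ell}\in C$ and $p_1,\dots,p_\ell\in\{0,\dots,2\ell\}$ such that $z_0=0$, $z_i=c_1+\dots+c_{p_i}$ is a solution.

*Proof.* Draw an edge $i\to j$ of weight $c$ for each constraint, and add a source with an edge of weight $0$ to every node. There is no negative cycle. The distances $d_i$ from the source therefore solve the system, and they are realized by a shortest-path tree with $\ell+1$ edges.

Walk around this tree from node $0$, crossing every edge once in each direction. Record the weight of an edge when moving away from the source, and its negative when moving towards it. On arrival at node $i$, the recorded numbers sum to $d_i-d_0$, and these differences also solve the system. Of the $2\ell+2$ recorded numbers, at least two are zeros from an edge at the source. Delete two of these. ∎

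**Theorem 1 (Soundness).** From any plan of $\Pi^{\mathrm{form}}$ or $\Pi^{\mathrm{conj}}$, or of $\Pi^{\mathrm{strips}}$ when $\Pi$ is STRIPS, one can compute in polynomial time a valid plan of $\Pi$ whose happenings are those spelled by its labels.

*Proof.* Let $\sigma$ be the word of labels, of length $L$. We show that $\sigma$ is a plan of the original skeleton and that it labels a loose run.

*The skeleton.* Only $\Pi^{\mathrm{strips}}$ needs an argument. By induction on its steps, a running action is either exposed or protected but not both, any other action is neither, and $\mathit{pr}_a$ implies $\gamma_a$. So $\Gamma$ holds whenever *check* is applied. Silent actions do not affect $\Gamma$, and letters clear $\mathit{ck}$. Hence $\mathit{ck}$ implies $\Gamma$, as required.

*The conjunctive monitor.* Before and after each letter or Respace, we maintain a configuration $\tau$ with three properties:

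- its domain is the set of registers that are not idle;
- register $v$ holds the epoch parity and the components $h,f$ of $\tau(v)$;
- every running action started in the current epoch or the previous one.

The first option of Advance increases $\tau(\mathit{now})$ within its epoch. We interpret the second as a move to the next epoch. Its precondition excludes running actions from the previous epoch, so the third property is kept.

In End($a$), it follows that $\Delta=\lfloor\tau(\mathit{now})\rfloor-\lfloor\tau(a)\rfloor$. The left sides in (1) are then the floor and the ceiling of $\tau(\mathit{now})-\tau(a)$. As the bounds are integers, (1) is exactly the duration constraint. Each letter thus performs a transition.

Respace leaves integer parts unchanged. Along its order of visits, the old and the new fractional parts either both increase or both stay equal. By Lemma 2(c), it performs a jump.

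*The monitor with no silent actions.* By (T3) and induction, the entry vector $x$ of a block lists exactly the actions running before it. Suppose the run constructed so far ends in a configuration with current time $t$ and start times $t-x(a)/K$. Execute letter $i$ of the block at time $t+z_i/K$. By (T1), (T2) and balance, these are transitions.

If the block is not the last, (T3) says that the ages reached are $y(a)/K$. By (T4), we may jump to the configuration with the same current time and ages $x'(a)/K$. This continues the induction.

In every case, Lemma 3 gives a schedule and Lemma 1 a valid plan. Ranking fractional parts as in Lemma 4 shows that some schedule uses only multiples of $1/(L+1)$. To compute one, replace each $t_i>t_{i-1}$ by $t_i\ge t_{i-1}+1/(L+1)$ and solve the resulting difference constraints by shortest paths. ∎

**Theorem 2 (Completeness).** Let $\pi$ be a valid plan of $\Pi$. The following problems have plans that spell the happenings of $\pi$:

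1. $\Pi^{\mathrm{form}}$, with length exactly $\|\pi\|$;
2. $\Pi^{\mathrm{conj}}$, and $\Pi^{\mathrm{strips}}$ when $\Pi$ is STRIPS, with length $O(\|\pi\|\lceil w/\log N\rceil)$, where the constant is absolute.

*Proof.* Lemma 1 gives a plan $\sigma$ of the skeleton, of length $L=\|\pi\|$, that has a schedule. Take the loose run of Lemma 4 for the value of $B$ used by the monitor in question.

*The monitor with no silent actions.* For each block, let $x$ and $y$ be the ages at its entry and exit, multiplied by $K$. By (i) and (iii) these are integers between $0$ and $Ku_a$, so they form age vectors. The first entry vector and the last exit vector are empty. Write the other vectors into the data bits. The jumps give (T4), and the lists in (T3) are correct.

Fix a block together with its letters, $x$ and $y$. The remaining requirements form a system of difference constraints on $z_0,\dots,z_\ell$, and every constant in it is a difference of two names. For example, if $a$ started before the block, then (T2) reads
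$$Kl_a-x(a)\le z_i-z_0\le Ku_a-x(a).$$
If $a$ runs throughout the block, (T3) reads $z_\ell-z_0=y(a)-x(a)$.

The times of the loose run, multiplied by $K$, satisfy this system. Lemma 5, with $C$ the set of values of terms, supplies $2\ell$ terms and $\ell$ indices that describe a solution. This solution may differ from the loose run, but it has the same $x$ and $y$, so the choices for different blocks are independent. Writing these terms and indices into the cells passes every test, with one action per letter.

*The conjunctive monitor.* We follow the loose run with the registers. By (iii) and $U\ge2^w$, a transition increases the epoch by at most one. When the epoch increases, every running action has age at most $u_a<U$ at the new time. None of them started two epochs before the new one, so the second option of Advance is applicable. The tests (1) hold because they express the duration constraints.

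By (ii), each jump is performed by Respace, visiting the registers in nondecreasing order of $f_v$. There are at most $L/(n+1)$ jumps, each costing $O(n)$ steps. The total is $O(DL)$.

*The STRIPS skeleton.* For each happening $H_j$, apply *check*, release the actions that end in $H_j$, execute its letters, and protect the actions that start in $H_j$. All running actions are then protected between happenings, so *check* is applicable. The protect actions are applicable by condition 4.

An action $a$ that stays protected during $H_j$ has $s_{j+1}\models\gamma_a$. No member of $H_j$ can have an effect that contradicts a literal of $\gamma_a$, because by condition 5 that effect would persist to $s_{j+1}$. So the new preconditions of the letters hold. This adds at most $2L$ steps. ∎

**Theorem 3 (Size).** The three compilations are parametric and computable in polynomial time. All added fluents are Boolean, and all added effects are unconditional assignments of constants.

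*Proof.* The bounds occur only in read-only fluents, each of which depends on a single bound, so the compilations are parametric. The statement on fluents and effects holds by construction. The skeleton has polynomial size. So does the conjunctive monitor, since it has polynomially many steps and each of its variables has polynomially many values.

In the other monitor, $B$ is polynomial in $N$. A cell has $4|S|(4n+2)^4(2B+1)$ possible contents, so there are polynomially many actions. It remains to write (T1)–(T4) as formulas of polynomial size, without derived predicates or shared subformulas.

For a fixed half and a fixed $\ell$, these conditions are computed from the stored bits in a constant number of stages. Each stage applies operations of the following kinds in parallel:

- a conjunction or disjunction of polynomially many bits or their negations, which also suffices to select by an index and to find the last start of an action;
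- a sum of polynomially many signed integers of polynomial length;
- a comparison of two such integers;
- a multiplication or floor division by $K$, which is a shift in two's complement.

Each operation has circuits of fan-in two and depth $O(\log N)$ that can be built in polynomial time; for the sums, these are trees of carry-save adders (see Vollmer 1999). The whole test therefore has depth $O(\log N)$. Unfolding it into a tree gives a formula of size $N^{O(1)}$. ∎

In all three compilations the actions do not depend on $I$ or $G$, which are only extended. For small bounds, even the constant factor can be removed.

**Corollary 1.** Fix a constant $c$. Non-self-overlapping temporal STRIPS problems with $w\le c\log N$ have a sound and complete polynomial-time compilation into instantaneous STRIPS, in which every valid plan $\pi$ has a counterpart with at most $|\pi|$ actions.

*Proof.* By Theorem 2, $\Pi^{\mathrm{strips}}$ has a plan of length at most $\kappa|\pi|$, for an integer $\kappa$ that depends only on $c$. A sequence of STRIPS actions is either never applicable or equivalent to one STRIPS action. Add such a macro action for every sequence of length at most $\kappa$. ∎

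Finally, we show that the dependence on $w$ is necessary for parametric compilations. The proof is a fooling set argument (see Kushilevitz and Nisan 1997).

**Theorem 4 (Lower bound).** Consider a parametric compilation from non-self-overlapping temporal STRIPS into instantaneous STRIPS that preserves solvability and unsolvability. For all $k\ge1$ and $w\ge2$, there is a problem of size $N=O(k(w+\log k))$ with $w$-bit bounds and a plan of $2k$ actions, such that every plan of its compilation has length at least
$$\frac{k(w-1)}{\log(M+1)},$$
where $M$ is the number of compiled actions. If the compilation has polynomial size, plans thus grow by a factor $\Omega(w/\log N)$.

*Proof.* For $1\le i\le k$, take fluents $\mathit{in}_i$ and $\mathit{done}_i$, initially false, and two actions:

- $a_i$ has fixed duration $\alpha_i$. Its start sets $\mathit{in}_i$ and its end clears it.
- $b_i$ has fixed duration $\beta_i$. It has $\mathit{in}_i$ as start precondition and as invariant, and its end sets $\mathit{done}_i$.

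The goal is $\bigwedge_i\mathit{done}_i$.

An instance of $b_i$ must start strictly after some instance of $a_i$ that is still running. It must end no later than that instance, because $\mathit{in}_i$ is false in the state that follows the end of $a_i$. So a plan exists only if $\beta_i<\alpha_i$ for all $i$. In that case, starting $a_i$ at $0$ and $b_i$ at $\alpha_i-\beta_i$ gives a plan of $2k$ actions.

All choices of durations give the same compiled actions and goal. Fix a sequence $\theta$ of compiled actions. By regression, the initial states from which $\theta$ is a plan are described by a conjunction of literals, or there are none. Each literal depends on at most one of the $2k$ durations. Hence the duration vectors for which $\theta$ is a plan form a Cartesian product of $2k$ sets.

For $q\in\{1,\dots,2^w-2\}^k$, let $\Pi_q$ be the solvable problem with $\alpha_i=q_i+1$ and $\beta_i=q_i$. Suppose that $\theta$ solves the compilations of both $\Pi_q$ and $\Pi_{q'}$, where $q\ne q'$. We may assume $q_i<q'_i$ for some $i$. By the product property, $\theta$ also solves the compilation of the problem with all $\alpha$ taken from $\Pi_q$ and all $\beta$ taken from $\Pi_{q'}$. That problem has $\beta_i\ge\alpha_i$ and is unsolvable, a contradiction.

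The problems $\Pi_q$ therefore need $(2^w-2)^k\ge2^{k(w-1)}$ distinct compiled plans. There are at most $(M+1)^\ell$ sequences of length at most $\ell$, and the bound follows. ∎

## Conclusion

Without self-overlap and with constant duration bounds, a compilation can keep plans short with no notion of time in its target. With formula conditions, one instantaneous step per snap action suffices for bounds of any size. The resulting problem is also a PDDL+ problem without processes or events, so it can be used with any quantum. For STRIPS, the growth factor is constant when $w=O(\log N)$. For $w\ge\log N$, the best factor of a polynomial parametric compilation is $\Theta(w/\log N)$.

These results concern expressive power. The polynomials are large, we have run no experiments, and the compilations preserve the order of happenings but not the makespan.

Two questions remain open for STRIPS with large bounds. Theorem 4 does not cover compilations that build the bounds into the actions or preprocess them jointly. Its hard instances also have short plans, so it does not exclude linear growth with an additive term polynomial in $N$.
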